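# Forgetting Sets the Horizon: How Long Deep Rotor Recurrences Can Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that cannot represent a group can still predict its products for a while by storing tokens. We determine for how long, and find that the answer is governed by decay.

Consider $k$ affine layers of $d$ heads whose transitions are decayed rotations from a fixed compact group. Inputs are i.i.d., generating and aperiodic. States have logarithmic precision, modelled by small noise, and gates and decoder are unrestricted. Suppose the target retains a nontrivial perfect hidden fibre $J$. This holds at every depth for $S_5$ with diagonal layers and for $S_6$ with quaternion rotors. Let the fastest decay allowed in layer $i$ have time scale $d^{a_i}$, where $a_i$ is not a positive integer. For fixed $k$, the optimal prediction horizon is $d^{\nu+o(1)}$. The integer $\nu$ starts at one and increases by one at each successive layer below the top for which $a_i<\nu$. Before the horizon some network is exact. After it, every network has log loss at least $\log|J|-o(1)$.

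The proof rests on a Landauer-type inequality that also covers general non-expansive heads of fixed size. At fixed depth, predicting within the fibre at time $t$ requires storage plus erasure to be linear in $t$, up to logarithmic factors.

## 1 Introduction

A recurrent state can follow a running product in two ways. Its transitions may carry a copy of the group, or it may store pieces of the input and leave the multiplication to other layers. Algebraic expressivity results describe the first route. Every finite experiment leaves the second route open, and its reach depends on when stored pieces can be discarded.

Anonymous (2026) quantified the first route for pure rotor recurrences. A normal subgroup $J$ of the target, the hidden fibre, is invisible to continuous decoders and forces asymptotic loss at least $\log|J|$. That theorem treats one layer without writes or decay and gives no rate, whereas the models trained in the same paper have both mechanisms. The paper ends by asking which memory mechanisms allow the full product to be learned.

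We answer the corresponding question about capacity, at finite length and every fixed depth. A layer below the top multiplies the horizon by its width when it can forget faster than it fills. A layer that forgets more slowly contributes only logarithmic factors. Since a layer fills at a rate set by the layers beneath it, the order of the time scales matters (Table 1).

**Table 1:** Four layers of $d$ quaternion heads predicting $S_6$, under the hypotheses of Corollary 1. Beyond the horizon the loss is at least $\log 360-o(1)$. The decay of the top layer does not affect the exponent.

| fastest decay time in layers 1, 2, 3 | optimal horizon |
|---|---|
| no decay | $d^{1+o(1)}$ |
| $1,\ 1,\ 1$ | $d^{4+o(1)}$ |
| $d^{1/2},\ d^{3/2},\ d^{5/2}$ | $d^{4+o(1)}$ |
| $d^{5/2},\ d^{3/2},\ d^{1/2}$ | $d^{2+o(1)}$ |

We prove two main results. Theorem 1 gives the horizon, with a bound uniform in the weights and a matching construction. Theorem 2 bounds prediction by storage plus erasure. The need for erasure is unexpected because the task is reversible: a network that carries the group never has to erase anything.

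## 2 Deep affine recurrent state

Fix a closed group $G\le \mathrm O(b)$ and a finite target group $H$. Tokens $x_t$ are i.i.d. on a finite alphabet with labels $\pi(x_t)\in H$, and the target is $h_t=\pi(x_t)\cdots\pi(x_1)$. We assume that the input law is generating and aperiodic: for some $n_0$, the law of $h_{n_0}$ has full support. Constants $C,c>0$ depend only on $b$, $G$, $H$ and the input law.

### 2.1 Cascade dynamics

The state consists of $k$ layers of $d$ heads in $\mathbb R^b$, so its dimension is $D=kdb$. A *cascade map* sends each head $z$ to $Az+u$, where the transition $A$ and the write $u$ are Borel functions of the layers strictly below that head. A *network of precision $p$* evolves by

$$s_t=F_{t,x_t}(s_{t-1})+\zeta_t. \tag{1}$$

The $F_{t,x}$ are cascade maps, and the $\zeta_t$ are independent and uniform on $[-2^{-p},2^{-p}]^D$. The initial state is fixed. Writes and initial heads have norm at most $2^p$, where $p\ge2$ is an integer with $D\le2^p$.

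Gates may depend on the position and may be discontinuous. They may also use the updated lower states before noise, since these are functions of $(t,x_t)$ and the previous lower states. Thus (1) includes arbitrary feed-forward blocks, normalizations and skip connections. The noise expresses finite resolution, and Section 3.3 removes it for Lipschitz networks.

### 2.2 Decay and erasure

In a *rotor network* every transition is $A=\lambda R$ with $\lambda\in[0,1]$ and $R\in G$. Layer $i$ has *time constant* $\tau_i\in[0,\infty]$ if its decays always satisfy $\lambda\ge e^{-1/\tau_i}$. Thus $\tau_i=0$ allows resets and $\tau_i=\infty$ forbids decay. Trivial $G$ gives the recurrences of linear attention, gated linear attention and Mamba. The group $\mathrm{SO}(2)$ gives complex diagonal layers, and the left action of $\mathrm{Spin}(3)$ gives the affine rotors of Anonymous (2026).

More generally, call $A$ *$G$-damped* if

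$$\|A\|\le1\qquad\text{and}\qquad \operatorname{dist}(A,G)\le-\log|\det A|$$

in operator norm. This class is closed under products, because $\|AB-RR'\|\le\|A-R\|+\|B-R'\|$. It contains every $\lambda R$ and every positive semidefinite contraction, including delta-rule transitions with step size in $[0,1]$. For $G=\mathrm O(b)$ it contains all contractions, by polar decomposition.

Write $\operatorname{jac}F(s)$ for the product of $|\det A|$ over all heads. The *erasure* along a trajectory is the loss of log-volume

$$\mathcal E_t=-\sum_{n\le t}\log \operatorname{jac}F_{n,x_n}(s_{n-1})\in[0,\infty].$$

### 2.3 The hidden fibre of a stack

Say that $G$ *carries* a finite group if that group is a continuous quotient of a closed subgroup of $G$. For a finite group $K$, intersect all normal subgroups whose quotients are carried, and let $K^G$ be the last term of the derived series of this intersection. Then $K^G$ is perfect and characteristic in $K$. Define normal subgroups of $H$ by

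$$J_0=H,\qquad J_i=(J_{i-1})^G .$$

We call $J=J_k$ the *perfect hidden fibre* at depth $k$. For $H=S_m$:

- If $G$ is solvable and $m\ge5$, then $J_k=A_m$ for all $k\ge1$.
- The only non-solvable groups carried by $\mathrm{Spin}(3)$ are $A_5$ and its double cover. Hence $J_k=A_m$ for all $k\ge1$ when $m\ge6$. For $m=5$ we have $J_1=A_5$ and $J_2=1$.
- For any $G$ and sufficiently large $m$, again $J_k=A_m$ for all $k\ge1$. Indeed, a compact Lie group has a finite subgroup meeting every component (Borel & Serre, 1964). By Jordan's theorem, carried groups therefore have abelian normal subgroups of bounded index.

Let $\jmath$ be uniform on $J$ and independent of everything else. The *advantage* is the total variation distance

$$\Delta_t=\mathrm{TV}\big((s_t,h_t),\,(s_t,h_t\jmath)\big).$$

Both pairs evolve under the same Markov kernel, so $\Delta_t$ is non-increasing. Every decoder $q$ of $(t,x_t,s_t)$ satisfies (Appendix A.7)

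$$\mathbb E[-\log q_{h_t}]\ \ge\ \log|J|-2|J|\,\Delta_{t-1}. \tag{2}$$

## 3 Predictive horizons

For a suitable integer constant $C$, put

$$\Gamma=(Cp^C)^k\quad\text{in general},\qquad \Gamma=C^k\quad\text{for rotor networks with solvable }G .$$

### 3.1 The horizon law

Given the time constants and an integer $N\ge2$, define $\nu(N)$ as follows. Start with $\nu=1$. For $i=1,\dots,k-1$ in order, increase $\nu$ by one if $\tau_i<N^\nu$.

**Theorem 1 (Horizon law).** *Consider rotor networks with $k$ layers, $d$ heads per layer, precision $p$ and time constants $\tau_1,\dots,\tau_k$, under the input law of Section 2.*

*(a) Let $N_+=\Gamma dp$ and $T_+=N_+^{\nu(N_+)}$. Every such network satisfies*
$$\Delta_t\le 2^{-\lfloor t/T_+\rfloor}\qquad(t\le2^p).$$

*(b) Suppose $N_-=\lfloor d/(|H|+4)\rfloor\ge2$, and let $T_-=N_-^{\nu(N_-)}$. There is such a network, with all rotations equal to the identity, in which $(t,s_t)$ determines $h_t$ for every input and noise realization whenever $t<\min(T_-,2^{p-3})$.*

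**Corollary 1 (Integer exponents).** *Fix $k$ with $J_k\ne1$. Let $\tau_i=d^{a_i}$, where the fixed $a_i\in[0,\infty]$ are not positive integers, and let $(k+1)\log_2d\le p\le d^{o(1)}$. Compute $\nu$ by the rule above with the test $a_i<\nu$. For each $\varepsilon>0$, as $d\to\infty$:*

- *some network has zero loss at every $t\le d^{\nu-\varepsilon}$;*
- *every network and decoder has loss at least $\log|J_k|-o(1)$ at every $t\ge d^{\nu+\varepsilon}$.*

When $H=S_m$ and $J_k=A_m$, the floor is also sharp. One head that counts odd labels attains it for $t\le2^{p-3}$.

For solvable $G$ and $\tau_i\in\{0,\infty\}$, part (b) holds with $N_-$ replaced by $\lfloor cdp\rfloor$ (Appendix A.6). At fixed depth and within the range $t<2^{p-3}$, the horizon is then $\Theta((dp)^\nu)$. Here $\nu-1$ counts the layers below the top that can reset.

### 3.2 The erasure inequality

**Theorem 2 (Storage plus erasure).** *Under the input law of Section 2, every network of depth $k$ and precision $p$ with $G$-damped transitions satisfies, for all $t\le2^p$ and $E\ge0$,*

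$$\Delta_t\ \le\ \Pr(\mathcal E_t>E)+\exp\big(CDp+E-t/\Gamma\big).$$

So a network with advantage $\Delta>0$ erases at least $t/\Gamma-CDp-\log(2/\Delta)$ with probability at least $\Delta/2$. The bound concerns the trajectories actually followed, so forget gates that are available but unused do not help.

**Corollary 2 (Depth without decay).** *If all transitions lie in $G$ and $\Delta_t\ge1/2$ for some $t\le2^p$, then $Dp\ge ct/\Gamma$. If moreover $G$ is solvable and $Dp\le t^{1-\varepsilon}$, then $k\ge c\varepsilon\log t-C$.*

Ungated linear attention of the form (1) therefore needs logarithmic depth on $S_5$, even with $t^{0.99}$ bits of state. With resets and unrestricted gates, two layers of $O(\sqrt t)$ heads suffice.

### 3.3 Noise-free networks

**Corollary 3 (Lipschitz networks).** *Run a rotor network without noise for $L$ steps. Suppose each layer's initial state and writes have norm at most $\Lambda\ge1$. Suppose also that each layer's transition and write, and the decoder's logits, are $\Lambda$-Lipschitz in the state within unit distance of the trajectories. Then, with $T_+$ evaluated at $p=\lceil Ck\log_2(2\Lambda LD)\rceil$,*

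$$\frac1L\sum_{t=1}^L\mathbb E[-\log q_{h_t}]\ \ge\ \log|J_k|-\frac{4|J_k|T_++1}{L}.$$

For fixed $d$ and $k$, and $\Lambda$ polynomial in $L$, the deficit is $\operatorname{polylog}(L)/L$.

### 3.4 Structure of the proof

Suppose a step loses almost no information about the fibre and erases almost nothing. Then a certain vector is nearly invariant under invertible cascade maps paired with labels. Short commutator words cancel these maps one layer at a time while keeping a prescribed label in the fibre. This is contradictory, and it gives a spectral gap independent of the number of heads at a given precision. Theorem 2 follows.

Decay in a top layer can be removed by guessing its total in advance, at a cost of $O(Dp)$ bits. Hence a run of slow layers capped by one arbitrary layer lasts for only about $d$ of its inputs. Conditioning on that run's states at block boundaries presents the next run with independent inputs on a slower time scale. Iteration gives Theorem 1(a).

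## 4 Related work

**Exact tracking.** Shakerinava et al. (2026) characterize the groups tracked at all lengths by finite-precision diagonal stacks, in the tradition of Krohn & Rhodes (1965). Jia (2026) and Shikder et al. (2026) treat rotation and quaternion layers, and show that two layers track $S_5$. Rochau (2026) characterizes exact tracking by bounded continuous stacks with given block sizes, and shows that uniformly decaying blocks do not enlarge the class of trackable groups. These criteria do not determine the optimal horizon as width grows.

**Finite length.** Merrill et al. (2024) obtain limits conditional on $\mathrm{TC}^0\ne\mathrm{NC}^1$. That route is unavailable for rotors, which already track the $\mathrm{NC}^1$-complete group $A_5$ (Barrington, 1989). Zubić et al. (2026) prove communication bounds for composing functions on growing domains. Heo et al. (2026) study the benefit of depth through Lie algebras. Our construction adapts the familiar tree of partial products (see Liu et al., 2022) to reusable memory. Qin et al. (2023) impose forget-gate lower bounds that increase with depth, which is the favourable order in Table 1.

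**Sources of the technique.** The hidden fibre and the rotating coordinates in Appendix A.4 come from Anonymous (2026). Words that are nearly trivial throughout a compact group appear in Thom (2013). Lemma 1 also prescribes their value in a perfect group, using commutators as Barrington does. State noise as a model of analog resolution follows Maass & Orponen (1998). Counting erasure follows Landauer (1961), and weighting trajectories by dissipation recalls Jarzynski (1997). Nayak (1999) proves a linear memory bound for quantum automata on a task that is itself irreversible.

**Point of departure.** To our knowledge, earlier work neither determines the horizon exponent from the decay rates nor bounds prediction on a group task by erasure.

## 5 Limitations

The bounds require a nontrivial perfect fibre and say nothing about solvable targets. Constants depend on the head size and are not estimated. We have not optimized the powers of $p$, and Corollary 1 omits positive integer $a_i$. Theorem 1 covers decayed rotations, while general contractions are covered only by Theorem 2. A short convolution must be modelled as an additional layer, and softmax attention is excluded.

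The matching construction uses gates that know the position and multiply up to $kd$ group elements. An extra counting layer at the bottom supplies the position without changing $\nu$. We do not claim that constant-depth feed-forward blocks of polynomial size implement these gates, or that training finds them.

## 6 Conclusion

The transition group identifies a part of the target that must eventually be lost. At fixed depth and logarithmic precision, the decay time constants determine the exponent of the time at which it is lost. Additional layers raise that exponent only if they forget quickly enough to reuse their state.

## A Horizon bounds and supporting proofs

The constant $C$, including the one inside $\Gamma$, may increase from one statement to the next. Replacing $p$ by a constant multiple only changes $C$.

### A.1 Short words with a prescribed label

For a subgroup $K\le H$, a *word* is an element of the free group with one letter for each element of $K$. Its *value* is its evaluation in $K$.

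**Lemma 1.** *There is a constant $\theta_0\in(0,1)$ with the following property. For every $j\in K^G$ and integer $r\ge2$ there is a word $w$ of value $j$ and length at most $Cr^C$ such that, whenever $(\alpha_\kappa)_{\kappa\in K}$ are affine maps of $\mathbb R^b$ with linear parts within $\theta_0$ of $G$ and translations of norm at most $B>0$, the map $w(\alpha)$ has determinant one and*

$$|w(\alpha)z-z|\le2^{-r}(|z|+B)\qquad(z\in\mathbb R^b).$$

*If $G$ is solvable, some word of value $j$ and length at most $C$ is trivial on all maps $z\mapsto\lambda Rz+u$ with $\lambda>0$ and $R\in G$.*

*Proof.* Put $P=K^G$. Since $P$ is perfect, there is $m\ge1$ such that each element of $P$ is a product of $m$ commutators of elements of $P$. Fix such expressions.

1. **Shrinking.** Suppose we have a word for each value in $P$, and all of them evaluate within $\varepsilon\le\varepsilon_1:=1/(32m)$ of $I$ on some tuple of matrices. Matrices within $1/2$ of $I$ satisfy $\|[X,Y]-I\|\le8\|X-I\|\|Y-I\|$. Substituting the words into the fixed expressions therefore preserves their values and reduces the error to $16m\varepsilon^2$. After $n$ rounds the error is at most $2^{-2^n}$, and the maximal length has grown by at most $(4m)^n$.

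2. **Local words.** Let $g=(g_\kappa)_{\kappa\in K}$ be a tuple in $G$, and let $\mathcal K$ be the closed subgroup of $G\times K$ generated by the pairs $(g_\kappa,\kappa)$. The set $J(g)=\{j:(I,j)\in\mathcal K\}$ is a normal subgroup of $K$. The map $(x,\kappa)\mapsto\kappa J(g)$ is constant on the fibres of the projection of $\mathcal K$ to $G$, so by compactness it descends continuously to the image. Thus $G$ carries $K/J(g)$, and $P\subseteq J(g)$. Hence each value in $P$ has a word within $\varepsilon_1$ of $I$ on a neighbourhood of $g$.

3. **Gluing.** Call a set of tuples *good* if, for each $\varepsilon>0$, each value in $P$ has a word within $\varepsilon$ of $I$ throughout the set. By steps 1 and 2, every tuple has a good neighbourhood. Orthogonal matrices satisfy $\|[X,Y]-I\|\le2\min(\|X-I\|,\|Y-I\|)$. So the union of two good sets is good: in each commutator, use a word for the first set on the left and a word for the second on the right. By compactness, the set of all tuples is good.

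4. **Affine maps.** Fix words with error at most $\varepsilon_1/2$ on all tuples in $G$. Represent $z\mapsto Az+u$ by $\begin{pmatrix}A&\theta_0u/B\\0&1\end{pmatrix}$, which respects composition. By uniform continuity, for small $\theta_0$ the fixed words have error at most $\varepsilon_1$ on these matrices. Shrink $\lceil\log_2(r+\log_2(1/\theta_0))\rceil$ times to reach error $\theta_02^{-r}$. This gives the displacement and length bounds. Products of commutators have determinant one.

If $G$ is solvable, so is the group of maps $z\mapsto\lambda Rz+u$. The perfect group $P$ lies in every derived subgroup of $K$. Hence $j$ is the value of a word lying deep enough in the derived series of the free group to be trivial on that solvable group. □

### A.2 A spectral gap for one step

We need to allow inputs that are independent but not identically distributed. Fix $K=J_l$ for some $l\ge0$. A *system* has $k\ge1$ layers with $G$-damped transitions, followed by at most two *additive* layers, in which all transitions are $I$. Layer widths are arbitrary and $D$ is the total dimension. It evolves by

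$$s_t=F_t(s_{t-1})+\zeta_t,\qquad h_t=a_th_{t-1},\qquad h_0=1,\qquad 1\le t\le N .$$

The pairs $(F_t,a_t)$ of a random cascade map and a label are independent of one another and of the noise. The precision conditions of Section 2.1 hold, and $N\le2^p$. Every head then stays within norm $2^{3p}$. Advantage is measured with respect to $J=J_{l+k}$.

Let $\beta$ be the smaller of $1/(2|H|)$ and the least atom of the law of a product of $n_0$ input labels. A step is *spread* if its label takes each value in some coset of $K$ with probability at least $\beta$.

We can always *refine the precision* to an integer $p'>p$. A uniform variable on $[-2^{-p},2^{-p}]$ is a uniform variable on $[-2^{-p'},2^{-p'}]$ plus an independent discrete variable, and the latter can be added to the writes. This changes neither the states nor the erasure.

Let $V\subset\mathbb R^H$ consist of the vectors with zero sum on each coset of $J$, and let $\sigma$ be left translation. The average of $\sigma(j)$ over $j\in J$ vanishes on $V$. Cascade maps with invertible transitions form a group. By Fubini's theorem this group acts isometrically on $L^2(\mathbb R^D;V)$ through

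$$(U_Ff)(Fs)=\operatorname{jac}F(s)^{-1/2}f(s).$$

Put $\rho(F,a)=\sigma(a)U_F$, and let $S$ be convolution with the noise density.

Attach to a step $(F,a)$ a random weight function $0\le\omega\le\operatorname{jac}F$. Let $F^\circ$ be $F$ with its singular transitions replaced by $I$, and put $\eta=\omega/\sqrt{\operatorname{jac}F^\circ}$. Then $\eta^2\le\operatorname{jac}F\le1$. Since $F=F^\circ$ wherever $\omega>0$, the image of the measure $\omega f\,ds$ under $F$ has density $U_{F^\circ}(\eta f)$. The weighted step therefore acts by the contraction

$$\mathcal Tf=S\,\mathbb E\big[\rho(F^\circ,a)(\eta f)\big].$$

Let $\ell\ge2$ bound the word lengths in Lemma 1 for $r=11p$ and all subgroups of $H$, as well as the lengths of the fixed commutator expressions. For rotor systems with solvable $G$, use the words of constant length instead. Set

$$\varepsilon=(\ell+1)^{-k-3},\qquad\theta=\theta_0\varepsilon/8,\qquad\gamma=\beta\theta\varepsilon^2/128 .$$

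In both cases $2/\gamma\le\Gamma$ for large $C$.

**Lemma 2.** *Suppose the step is spread and $\gamma\ge2^{-p}$. If $f$ is supported where all heads have norm at most $2^{3p}$, then $\|\mathcal Tf\|\le(1-\gamma)\|f\|$.*

*Proof.* Suppose instead that $\|f\|=1$ and $\|\mathcal Tf\|>1-\gamma$.

1. **A nearly common image.** Put $X=\rho(F^\circ,a)(\eta f)$ and $\varphi=\mathbb EX/\|\mathbb EX\|$. Then $\|X\|\le1$, $\mathbb E\langle X,\varphi\rangle>1-\gamma$ and $\|S\varphi\|>1-\gamma$. The Fourier multiplier of $S$ is a product of sinc functions and takes values in $[-1/2,1]$. On that interval $(1-x)^2\le3(1-x^2)$, so
$$\|S\varphi-\varphi\|\le\sqrt{6\gamma}\le\varepsilon/4. \tag{3}$$
Let $Ka_0$ be the coset witnessing spread. For each $a\in Ka_0$, choose a realization $(F_a,\eta_a,X_a)$ with label $a$ and $1-\langle X_a,\varphi\rangle\le\gamma/\beta$. Then
$$\|X_a-\varphi\|^2\le2\gamma/\beta,\qquad\int(1-\eta_a^2)|f|^2\le2\gamma/\beta .$$

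2. **Removing strong contraction.** Obtain $\widetilde F_a$ from $F_a$ by replacing each transition with $|\det A|<1-\theta$ by $I$. On $\Omega=\{\operatorname{jac}F_a\ge1-\theta\}$, the maps $\widetilde F_a$ and $F_a^\circ$ agree, as do their Jacobians. Off $\Omega$ we have $1-\eta_a^2\ge\theta$. Therefore
$$\|\rho(\widetilde F_a,a)f-\varphi\|\le\|X_a-\varphi\|+\|(1-\eta_a)f\|+2\|f1_{\Omega^c}\|\le4\sqrt{2\gamma/(\beta\theta)}=\varepsilon/2 .$$
The maps $M_\kappa=\widetilde F_{\kappa a_0}\widetilde F_{a_0}^{-1}$ thus satisfy $\|\rho(M_\kappa,\kappa)\varphi-\varphi\|\le\varepsilon$ for all $\kappa\in K$.

   Call the head maps of the $\widetilde F_a$, at any lower state, and their inverses *elementary*. Their linear parts are within $4\theta$ of $G$, and their translations have norm at most $2^{p+1}$. A product of at most $1/\varepsilon\le2^p$ elementary maps has linear part within $(1+4\theta)^{1/\varepsilon}-1\le\theta_0$ of $G$, and translation of norm at most $2^{3p}$.

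3. **Cancelling one layer.** Put $K_i=J_{l+\min(i,k)}$. We show by induction on $i$ that each $\kappa\in K_i$ has an invertible cascade map $M_\kappa$ which

   - fixes layers $1,\dots,i$;
   - acts on each higher head by a product of at most $2\ell^i$ elementary maps;
   - satisfies $\|\rho(M_\kappa,\kappa)\varphi-\varphi\|\le(\ell+1)^i\varepsilon$.

   Step 2 is the case $i=0$. Given $j\in K_{i+1}$, take the word $w$ of Lemma 1 for $K_i$. If layer $i+1$ is additive, then $K_i=J$ is perfect, and we take instead a fixed product of commutators with value $j$. Put $W=w((M_\kappa)_\kappa)$. The triangle inequality gives
$$\|\rho(W,j)\varphi-\varphi\|\le\ell(\ell+1)^i\varepsilon .$$
All the $M_\kappa$ fix the lower layers. So $W$ acts on each head of layer $i+1$ by $w$ evaluated on a single tuple of affine maps. Let $Z$ act as $W$ on that layer and fix every other layer. Since $2\ell^i\le1/\varepsilon$, step 2 and the choice of $w$ show that $Z$ preserves Lebesgue measure and moves each head $z$ by at most $2^{-11p}(|z|+2^{3p})$.

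   The new map $M_j=Z^{-1}W$ has the first two properties. It has the third once we know that $\|U_Z\varphi-\varphi\|\le\varepsilon$.

4. **The remainder is below the resolution.** The function $S\varphi$ is supported where all heads have norm at most $2^{4p}$. If $s$ or $Zs$ lies there, the heads of $s$ have norm at most $2^{5p}$, and so $\|Zs-s\|_\infty\le2^{-5p}$. Hence, for every $s$,
$$|S\varphi(Zs)-S\varphi(s)|\le(\chi*|\varphi|)(s),$$
where $\chi$ is $2^{(p-1)D}$ times the indicator of the shell $\big|\|x\|_\infty-2^{-p}\big|\le2^{-5p}$. We have
$$\|\chi\|_1=(1+2^{-4p})^D-(1-2^{-4p})^D\le3\cdot2^{-3p}\le\varepsilon/2 .$$
Young's inequality and (3) give $\|U_Z\varphi-\varphi\|\le\varepsilon$, completing the induction.

5. **Contradiction.** After at most $k+2$ layers, every $M_j$ is the identity. Thus $\|\sigma(j)\varphi-\varphi\|\le1/(\ell+1)$ for all $j\in J$. Averaging over $J$ gives $\|\varphi\|<1$, whereas $\|\varphi\|=1$. □

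### A.3 The erasure inequality

**Proposition 1.** *If a system has at most one appended additive layer and at least half of its steps are spread, then for all $E\ge0$,*
$$\Delta_N\le\Pr(\mathcal E_N>E)+\exp(CDp+E-N/\Gamma).$$

*Proof.* Round $E$ up to an integer, at the cost of changing $C$. Refine the precision to $3p$, and let $\gamma$ be the corresponding gap. We may assume $E\le N$ and $1/\gamma\le N$, since otherwise the bound exceeds one.

1. **Recording the erasure.** Let $\xi_t(s)$ be $-\log\operatorname{jac}F_t(s)$ rounded up to a multiple of $1/N$, with $\infty$ left unchanged. Put $\omega_t=e^{-\xi_t}$ and $\Xi_t=\sum_{n\le t}\xi_n(s_{n-1})$. Append an additive layer that accumulates $\min(\xi_t,E+2)$. This can only increase the advantage.

   The new layer's total noise is less than $1/(2N)$, so rounding recovers its noise-free value. The event $\mathcal A=\{\Xi_N\le E+1\}$, and the value of $\Xi_N$ on it, are therefore functions of the final state. Also $\mathcal A\supseteq\{\mathcal E_N\le E\}$.

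2. **Contracting the weighted law.** Let $v\in V$ be the point mass at $1$ minus the uniform law on $J$. Let $f_t$ be the density of the $V$-valued measure $\mathbb E[e^{-\Xi_t}\sigma(h_t)v;\ s_t\in\cdot\,]$. Independence gives $f_t=\mathcal T_tf_{t-1}$ for $t\ge2$. The noise in the first step gives $\|f_1\|\le e^{CDp}$, and the support of $f_N$ has volume at most $e^{CDp}$. Lemma 2 and Cauchy–Schwarz yield
$$\int|f_N|\le e^{CDp}(1-\gamma)^{N/2-1}.$$

3. **Removing the weight.** The advantage is half the total variation of $\mathbb E[\sigma(h_N)v;\ s_N\in\cdot\,]$, using the $\ell^1$ norm on $V$. The complement of $\mathcal A$ contributes at most $\Pr(\mathcal E_N>E)$. On $\mathcal A$ the weight is a function of the state and is at least $e^{-E-1}$. That event therefore contributes at most $\sqrt{|H|}\,e^{E+1}\int|f_N|$. □

*Proof of Theorem 2.* The claim is trivial for $t<n_0$. Otherwise split time into $\lfloor t/n_0\rfloor$ blocks with lengths in $[n_0,2n_0)$. Compose the updates in each block, including all noise except that of its last step. This gives a system with $K=H$ and precision $O(p)$. Every step is spread, and the total erasure is unchanged. Apply Proposition 1. □

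### A.4 Removing decay from the top layer

**Proposition 2.** *Consider a rotor system with no appended additive layers, in which at least half of the steps are spread. If the layers below the top always erase at most $D$ in total, then*
$$\Delta_N\le2^{-p}+\exp(CDp-N/\Gamma).$$

*Proof.* We describe the construction for one top head and apply it to all top heads at once.

1. **Rounding the decay.** Absorb the head's noise at steps $t<N$ into its writes. Its final value is then $z_N+\zeta$, where $z_t=\lambda_tR_tz_{t-1}+u_t$ and the last noise $\zeta$ is independent of everything else.

   Put $Q=2^{8p}$, and let $n_t$ be the least integer in $[0,Q^2]$ with $|e^{-n_t/Q}-\lambda_t|\le1/Q$. Set $c_t=n_1+\dots+n_t$ and $P_t=R_t\cdots R_1$. Then $z_N$ is within $N2^{3p}/Q\le2^{-4p}$ of
$$P_N\Big(e^{-c_N/Q}z_0+\sum_{t\le N}e^{-(c_N-c_t)/Q}P_t^\top u_t\Big). \tag{4}$$

2. **Guessing the total.** For each integer guess $g\in[0,NQ^2]$, build an auxiliary system of precision $30p$ with the same lower layers. Replace the top head by $b$ heads holding the columns of $P_t$, with transition $R_t$, and one head holding $c_t$, with transition $I$. Above them put an additive head with initial value $e^{-g/Q}z_0$ and write
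$$\min\big(1,e^{-(g-c_t)/Q}\big)\,(R_t\widetilde P_{t-1})^\top u_t .$$
Here $\widetilde P$ is the stored noisy matrix, and $c_t$ is recovered exactly by rounding the counter and adding $n_t$. Truncate the write to norm $2^{30p}$, which affects no trajectory. Call the state of this head $y_t$.

   The new layers erase nothing. By Proposition 1, each auxiliary system has advantage at most $\exp(CDp-N/\Gamma)$.

3. **Summing over guesses.** Run all auxiliary systems on the same randomness. On the event that $c_N=g$ for every top head, put $\widetilde z=\widetilde P_Ny_N$, using the system for that vector of guesses. These events partition the probability space. Each is determined by the final state of its own system, and there are at most $e^{CDp}$ of them. Restricting the signed measure that defines an advantage to a set of states, or mapping the state, cannot increase its total variation. So the lower state together with $\widetilde z$ has advantage at most $\exp(CDp-N/\Gamma)$, for a larger $C$.

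4. **Restoring the last noise.** We have $\|\widetilde P_t-P_t\|\le Nb2^{-30p}\le2^{-28p}$. It follows that $\widetilde z$ is within $2^{-4p}$ of (4), and hence within $2^{1-4p}$ of $z_N$. Shifting each coordinate of the last noise by at most this amount changes its law by at most $D2^{-3p}\le2^{-2p}$ in total variation. Replacing $\widetilde z+\zeta$ by $z_N+\zeta$ therefore changes the advantage by at most $2^{1-2p}\le2^{-p}$. □

### A.5 The upper bound on the horizon

*Proof of Theorem 1(a).* Write $N=N_+$ and $\nu=\nu(N)$, and choose $C$ to be a multiple of $n_0$. We may assume $N^\nu\le2^p$. Let $i_1<\dots<i_{\nu-1}$ be the layers at which the count increases, and put $i_0=0$ and $i_\nu=k$. *Stage $m$* consists of layers $i_{m-1}+1,\dots,i_m$. Every layer of this stage except its top has $\tau_i\ge N^m$. Together those layers erase at most their total dimension in $N^m$ steps.

Call a state *admissible at time $t$* if its heads have norm at most $2^p+t(2^p+1)$. The dynamics preserve admissibility. Put $\varepsilon_*=1/(32|H|)$. We prove the following by induction on $m$.

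*Claim $m$. Take any interval of $N^m$ steps ending by time $2^p$ and any admissible starting state. The final state of layers $1,\dots,i_m$ has advantage at most $\varepsilon_*$ for the product of the interval's labels, with respect to $J_{i_m}$.*

1. **The first stage.** Divide the interval into blocks of $n_0$ tokens and compose within blocks, as in the proof of Theorem 2. Stage 1 becomes a system with $N/n_0$ spread steps and precision $C'p$, for a large constant $C'$. Proposition 2 bounds its advantage by
$$2^{-C'p}+\exp\big(C''kdp-N/(n_0\Gamma')\big), \tag{5}$$
where $\Gamma'$ is the factor of that proposition at precision $C'p$ and depth $k$. These constants do not depend on $N$. Choosing $C$ large in $N=\Gamma dp$ makes both (5) and $2^{-N}$ at most $\varepsilon_*/2$.

2. **Conditioning on lower stages.** For $m>1$, divide the interval into $N$ blocks of length $N^{m-1}$. Let $Y_0,\dots,Y_N$ be the states of layers $1,\dots,i_{m-1}$ at the block boundaries. Each $Y_n$ is a function of $Y_{n-1}$ and of the tokens and lower noise in block $n$. Conditionally on all the $Y_n$, the blocks are therefore independent, and the law of block $n$ depends only on $(Y_{n-1},Y_n)$. The noise of stage $m$ is unaffected by the conditioning. Composing within blocks makes stage $m$ a rotor system with $K=J_{i_{m-1}}$, $N$ steps and precision $C'p$.

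3. **Most blocks remain spread.** Let $\delta_n$ be the total variation distance between the conditional law of the label of block $n$ and its average over cosets of $K$. The averaged law is at least $1/|H|$ on every element of some coset. So the block is spread if $\delta_n\le1/(2|H|)$.

   Claim $m-1$ gives $\mathbb E[\delta_n\mid Y_0,\dots,Y_{n-1}]\le\varepsilon_*$. Given the past, a block thus fails to be spread with probability at most $1/16$. The probability that more than half fail is at most $2^N16^{-N/2}=2^{-N}$. Otherwise Proposition 2 bounds the conditional advantage by (5). Averaging over the $Y_n$ proves Claim $m$.

4. **Exponential decay.** Let $\mu_t$ be the difference of the laws of $(s_t,h_t)$ and $(s_t,h_t\jmath)$. Over the next $N^\nu$ steps it evolves by a kernel $(s,h)\mapsto(s',ah)$. By Claim $\nu$, this kernel is within $\varepsilon_*$ in total variation of $(s,h)\mapsto(s',a\jmath'h)$, where $\jmath'$ is a fresh uniform element of $J$. The second kernel annihilates $\mu_t$, because $J$ is normal. Hence $\Delta_{t+N^\nu}\le2\varepsilon_*\Delta_t\le\Delta_t/2$ whenever $t+N^\nu\le2^p$. Monotonicity of $\Delta_t$ completes the proof. □

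### A.6 The matching construction

*Proof of Theorem 1(b).* Put $B=|H|+4$, $n=N_-$ and $\nu=\nu(n)$. Let $i_1<\dots<i_{\nu-1}$ be the layers at which the count increases, and let $i_\nu=k$. Then $\tau_{i_m}<n^m$ for $m<\nu$. The other layers are unused. Encode $H$ by $1,\dots,|H|$, start all heads at zero, and use one coordinate of each head. Partition time into consecutive *level-$m$ blocks* of length $n^m$.

1. **Storage.** For $m<\nu$, layer $i_m$ has $B$ banks of $n$ heads. The banks are active in rotation, for one level-$m$ block each. The active bank has $\lambda=1$. Idle banks have $\lambda=e^{-1/n^m}$, which the time constant allows. The top layer has one bank, always active. When a level-$(m-1)$ block ends, layer $i_m$ adds the code of that block's product to the next head of its active bank.

2. **Reuse.** A bank is idle for $(B-1)n^m$ steps between uses. By induction, the noise-free content of each head at the start of a use is at most $(|H|+1)e^{-(B-1)}\le1/8$. Accumulated noise is at most $t2^{-p}\le1/8$. Rounding therefore recovers every code in an active bank.

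3. **Available writes.** Remove the last token from a level-$(m-1)$ block. What remains is tiled by $n-1$ blocks of each level $m-2,\dots,0$. Their products are in the active banks of layers $i_{m-1},\dots,i_1$. The required write is thus a function of the position, the token and the previous lower states.

4. **Decoding.** For $t<n^\nu$, the base-$n$ digits of $t$ tile the first $t$ tokens by blocks whose products are in active banks. Multiplying these products in order gives $h_t$. □

If $\tau_i\in\{0,\infty\}$, idle banks may use $\lambda=0$. Each coordinate can then hold $\lfloor p/\log_2(|H|+1)\rfloor\ge cp$ codes as digits in base $|H|+1$. This multiplies $n$ by that number, which gives the refinement stated in Section 3.1.

### A.7 Loss bounds and corollaries

*Proof of (2).* The observation $(x_t,s_t)$ has advantage at most $\Delta_{t-1}$, by data processing. Let $\mu$ be the law of $h_t$ given this observation and the coset $h_tJ$, and let $\bar\mu$ be uniform on that coset. The expected loss is at least the expected entropy of $\mu$, which is $\log|J|-\mathbb E\,\mathrm{KL}(\mu\|\bar\mu)$. Finally,
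$$\mathrm{KL}(\mu\|\bar\mu)\le|J|\sum_h(\mu_h-\bar\mu_h)^2\le2|J|\,\mathrm{TV}(\mu,\bar\mu),$$
and $\mathbb E\,\mathrm{TV}(\mu,\bar\mu)$ is the advantage of the observation. □

*Proof of Corollary 1.* Both $N_+$ and $N_-$ equal $d^{1+o(1)}$. Since no $a_i$ is a positive integer, $\nu(N_+)=\nu(N_-)=\nu$ for large $d$. Apply Theorem 1 and (2), using monotonicity of $\Delta_t$ for $t>2^p$. □

*Proof of Corollary 2.* Here $\mathcal E_t=0$, so Theorem 2 with $E=0$ gives $t/\Gamma\le CDp+\log2$. For solvable $G$, substitute $\Gamma=C^k$. □

*Proof of Corollary 3.* Add noise of precision $p$ and compare the two runs on the same input. Let $e_i$ be their largest distance in layers $1,\dots,i$, with $e_0=0$. Each noise-free layer has norm at most $\Lambda(L+1)$, and transitions are non-expansive. As long as the runs remain within unit distance,

$$e_i\le e_{i-1}+L\Big(\Lambda\big(\Lambda(L+1)+1\big)e_{i-1}+\sqrt D\,2^{-p}\Big).$$

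Thus $e_k\le k(2\Lambda L)^{2k}\sqrt D\,2^{-p}\le1/(2\Lambda L)$. By induction on time, the runs do remain within unit distance.

Log loss is $2$-Lipschitz in the logits for the supremum norm, so the two losses differ by at most $1/L$ at each step. Apply Theorem 1(a) and (2) to the noisy run, and use $\sum_{t\ge0}2^{-\lfloor t/T_+\rfloor}=2T_+$. □
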